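\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\e}{\mathbf{E}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tu}{\mathsf{t}}
\newcommand{\He}{\mathsf{H}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Online stochastic gradient descent for optimizing over the stationary distribution of chaotic and degenerate stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The online forward propagation algorithm of Wang and Sirignano optimizes over the stationary distribution of a stochastic differential equation (SDE), and it is known to converge when the SDE is contractive. We show that it can diverge almost surely without contractivity. We then construct an online algorithm which needs neither contractivity nor ellipticity, and which takes no model-dependent constants as input. We prove that it converges almost surely to the set of stationary points of the objective. At a nondegenerate local minimizer, its averaged iterates satisfy a central limit theorem at the rate $T^{-1/2}$ in the simulated time $T$. Under smoothness and growth conditions, the theorem applies to every SDE that is dissipative at infinity, satisfies H\"ormander's condition and has a unique stationary distribution, whatever its Lyapunov exponents. It also applies to the two-dimensional Navier--Stokes equations at any viscosity, with noise in only four Fourier modes. The main tool is a replacement for the tangent process which alternates between a tangent vector and a pair of trajectories. It has the same expected action on every test function as the tangent process, but it decays exponentially even when the dynamics are chaotic.
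\end{abstract}

\section{Introduction}

Let $X^\theta_t$ take values in a separable Hilbert space $\X$, for example $\R^d$, and solve
\begin{equation}\label{sde}
dX^\theta_t=\mu(X_t^\theta,\theta)\,dt+\sigma(X_t^\theta,\theta)\,dW_t ,
\end{equation}
where $W$ is a Brownian motion in $\R^r$. The parameter $\theta$ lies in a compact convex set $\Theta\subset\R^\ell$ with nonempty interior. When \eqref{sde} has a unique stationary distribution $\pi_\theta$, we wish to minimize
\begin{equation}\label{obj}
J(\theta)=\int f(x,\theta)\,\pi_\theta(dx).
\end{equation}
Ergodic control with a parametric feedback has this form. So does the calibration objective of Wang and Sirignano \cite{WS1}, if \eqref{obj} is applied to two independent copies of the model:
\begin{equation}\label{calib}
\sum_{i}\big(\pi_\theta f_i-\beta_i\big)^2=\iint\sum_i\big(f_i(x)-\beta_i\big)\big(f_i(\bar x)-\beta_i\big)\,\pi_\theta(dx)\,\pi_\theta(d\bar x).
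\end{equation}

The question raised by \cite{WS1} is whether $J$ can be optimized online for nonlinear models. That is, the parameter should be updated while the model runs, without a long simulation for each update. We answer this question for a class of models that includes multi-well, chaotic and infinite-dimensional systems.

\subsection{Existing methods and their obstructions}

For a single statistic $f$ with target $\beta$, the forward propagation algorithm of \cite{WS1} is
\begin{equation}\label{WS}
\begin{aligned}
\dot\theta_t&=-2\alpha_t\big(f(\bar X_t)-\beta\big)\tilde X_t^\top\nabla f(X_t),\\
d\tilde X_t&=(\nabla_x\mu\,\tilde X_t+\nabla_\theta\mu)\,dt+(\nabla_x\sigma\,\tilde X_t+\nabla_\theta\sigma)\,dW_t .
\end{aligned}
\end{equation}
Here $X$ and $\bar X$ solve \eqref{sde} with parameter $\theta_t$ and independent noises, and the coefficients are evaluated at $(X_t,\theta_t)$. Convergence is proved in \cite{WS1} for Ornstein--Uhlenbeck processes. It is proved in \cite{WS2} under the condition
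\[
\langle\mu(x,\theta)-\mu(y,\theta),x-y\rangle+\tfrac72|\sigma(x,\theta)-\sigma(y,\theta)|^2\le-c|x-y|^2\quad\text{for all }x,y,\theta .
\]
This condition keeps the tangent process $\tilde X$ under control. In a chaotic model $\tilde X$ grows exponentially, and Proposition \ref{failure} shows that \eqref{WS} can then fail for every admissible learning rate.

Likelihood ratio methods differentiate the law of the noise instead of the trajectory. They meet a different obstruction. The observable must be multiplied by a score accumulated over the whole past, and the variance of this score is unbounded. Forgetting the distant past introduces a bias. In their direct form, these methods also require the perturbation to lie in the range of the noise.

\subsection{An Online Optimization Algorithm}

Fix an orthonormal basis $(e_i)$ of $L^2([0,1];\R^r)$ consisting of smooth functions. The variables $\xi_i=\int_0^1e_i\cdot dW$ are independent standard Gaussians. Write $\Phi(x,\theta,\xi)$ for the state at time one started from $x$, and put $P_\theta\varphi(x)=\e\,\varphi(\Phi(x,\theta,\xi))$. For an integer $m\ge1$, let $A=(\partial_{\xi_1}\Phi,\dots,\partial_{\xi_m}\Phi):\R^m\to\X$ and define
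\begin{equation}\label{Rs}
v=m(I+mA^*A)^{-1}A^*D_x\Phi,\qquad R=D_x\Phi-Av,\qquad s=\sum_{i=1}^m\big(\xi_iv_i-\partial_{\xi_i}v_i\big),
\end{equation}
where $v_i\in\X$ is the $i$-th row of $v:\X\to\R^m$. Applying $R$ or $s$ to a vector requires only first and second variational equations over one unit of time, and the inversion of an $m\times m$ matrix.

The algorithm replaces $\tilde X$ by a \emph{probe} $\Lambda$, which is an $\R^\ell$-valued linear functional on test functions. There are two kinds of probe:
\[
\begin{array}{llll}
\text{a \emph{tangent} }(y,u), & u:\R^\ell\to\X\text{ linear}, & \Lambda\varphi=u^*\nabla\varphi(y), & |\Lambda|=\|u\|;\\[2pt]
\text{a \emph{pair} }(y,y',w), & w\in\R^\ell, & \Lambda\varphi=\big(\varphi(y)-\varphi(y')\big)w, & |\Lambda|=|w|.
\end{array}
\]
A \emph{tuning} is a couple $\tu=(m,\varepsilon)$ such that $m$ and $1/\varepsilon$ are positive integers. Put $d(y,y')=|y-y'|\,(e^{|y|^2}+e^{|y'|^2})$. Given $\theta$ and $\tu$, one step of the probe uses fresh independent noises $\xi,\xi'$ and uniform variables $U,U'$ on $[0,1]$.
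\begin{itemize}
\item From a tangent $(y,u)$, let $Y=\Phi(y,\theta,\xi)$ and $Y'=\Phi(y,\theta,\xi')$, and evaluate $R,s$ at $(y,\theta,\xi)$. According to a fair coin, move to the tangent $(Y,2Ru)$ or to the pair $(Y,Y',2u^*s)$.
\item From a pair $(y,y',w)$, let $Y=\Phi(y,\theta,\xi)$ and $Y'=\Phi(y',\theta,\xi')$. If $d(Y,Y')<\varepsilon U'$, move to the tangent $\big(Y'+U(Y-Y'),\,(Y-Y')w^\top\big)$. Otherwise move to the pair $(Y,Y',w)$.
\end{itemize}
The first rule is a Gaussian integration by parts. It transfers the unstable part of the tangent to a pair, whose weight does not grow. The second rule is the fundamental theorem of calculus. It waits until the two trajectories are close and then exchanges them for a very short tangent. Neither rule creates a bias, and for a suitable tuning each cycle shrinks the probe.

Which tunings are suitable depends on the model, so the algorithm searches for one. Fix any sequence $\tu_1,\tu_2,\dots$ in which every tuning occurs infinitely often. Let $\Pi$ be the projection onto $\Theta$, let $q_k=e^{-\sqrt k}$, and write $f_\theta=f(\cdot,\theta)$. Start from deterministic $X_1\in\X$ and $\theta_1\in\Theta$, with counter $K_1=1$. Iteration $n$ is as follows.
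\begin{enumerate}
\item Draw $\xi$ and set $X_{n+1}=\Phi(X_n,\theta_n,\xi)$. Let $\Lambda_0$ be the tangent $\big(X_{n+1},D_\theta\Phi(X_n,\theta_n,\xi)\big)$.
\item Draw an independent integer $N$ with $\prob(N\ge k)=q_k$. Generate $\Lambda_1,\dots,\Lambda_N$ with parameter $\theta_n$ and tuning $\tu_{K_n}$.
\item Update the parameter by
\begin{equation}\label{alg}
G_n=\nabla_\theta f(X_n,\theta_n)+\sum_{k=0}^Nq_k^{-1}\Lambda_kf_{\theta_n},\qquad \theta_{n+1}=\Pi(\theta_n-\alpha_nG_n).
\end{equation}
\item Put $Z_n=|G_n|+\max_{k\le N}q_k^{-1}|\Lambda_k|$. If $\sum_{j\le n:\,K_j=K_n}Z_j^4>nK_n$, set $K_{n+1}=K_n+1$. Otherwise set $K_{n+1}=K_n$.
\end{enumerate}
The trajectory $X_n$ is never restarted, and only one probe is stored at a time. Since $\e N\le\int_0^\infty e^{-\sqrt t}dt=2$, an iteration simulates on average at most five units of time, whatever the model and whatever $n$.

\subsection{Contributions of this Paper}

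Theorem \ref{main} states that the tuning changes only finitely often, that the projected gradient of $J$ at $\theta_n$ tends to zero almost surely, and that the averaged iterates obey a central limit theorem at the rate $n^{-1/2}$. This is the rate of stochastic gradient descent with independent unbiased gradients. The hypotheses involve no Lyapunov exponent, mixing rate or quantitative Malliavin bound.

The theorem is formulated for Markov chains driven by Gaussian noise. It therefore addresses both directions proposed at the end of \cite{WS1}, namely nonlinear SDEs and discrete-time processes. Theorem \ref{models} verifies the hypotheses for hypoelliptic SDEs and for the stochastic Navier--Stokes equations. To our knowledge, no online algorithm was previously known to attain this rate for either class.

The proof has two new ingredients. The first is the exponential decay of the probe in $L^8$ (Proposition \ref{probe}). The second is an optional stopping argument (Lemma \ref{stopped}). It shows that any tuning which passes the empirical test in step 4 produces correct gradients, even if it is not a tuning for which we can prove decay. This is what removes all unknown constants from the algorithm.

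\subsection{Literature Review}

Continuous-time stochastic gradient descent for statistical estimation is analyzed in \cite{SS1,SS2}, and recently for particle systems in \cite{SKP}. Optimization over $\pi_\theta$ itself is the subject of \cite{WS1,WS2}. An online finite-difference method for turbulent flows is developed numerically in \cite{OGF}.

Several works estimate $\nabla J$ at a fixed parameter. Assaraf, Jourdain, Leli\`evre and Roux \cite{AJLR} give conditions weaker than convexity under which the tangent estimator works for Langevin dynamics. Darshan, Eberle and Stoltz \cite{DES} treat additive elliptic noise and drifts that are contractive at infinity. Their sticky-coupling estimator has a variance inversely proportional to the finite-difference step. Likelihood ratio estimators control the score by regeneration \cite{GL} or by discounting \cite{BB}. Pairs of trajectories go back to Pflug \cite{Pflug}. Coupled chains that meet give unbiased estimators for the Poisson equation \cite{DJLV} and for derivatives of stationary means \cite{WR}. Our trajectories never need to meet, and we use no transition density.

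The closest algorithm is Ni's path-kernel method \cite{Ni} for nondegenerate noise. It damps the tangent process and compensates with a score. The formula is proved there on finite horizons, and its stationary version is derived formally. Our first rule is a version of this idea for degenerate noise. Our second rule disposes of the score without bias.

The regularized control in \eqref{Rs} is due to Hairer and Mattingly \cite{HM06}. Using finitely many noise coordinates, with only a dense range condition, follows Kuksin, Nersesyan and Shirikyan \cite{KNS}. The probe can be viewed as a simulable counterpart of the spectral gap argument of \cite{HM08}, which Hairer and Majda \cite{HMa} used to justify linear response. Random truncation is a standard debiasing device \cite{GR}. The counter $K_n$ is in the spirit of expanding truncations \cite{AMP}. We also use the Poisson equation method of \cite{BMP}, the Moreau envelope argument of \cite{DD}, and the averaging method of \cite{PJ}.

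\subsection{Organization of Paper}

Section \ref{sec:main} states the assumptions and results. Section \ref{sec:proof} proves the convergence theorem. Section \ref{sec:app} treats the two classes of models and the counterexample for \eqref{WS}. The estimates for the probe and for the Poisson equation are proved in the appendices.

\section{Main Result}\label{sec:main}

All coefficients are defined for $\theta$ in a neighborhood of $\Theta$, and all bounds are uniform over $\theta\in\Theta$. We call a random quantity $Z(x,\theta,\xi)$ \emph{tempered} if, for all $p\ge1$ and $\delta>0$, there is a constant $C$ such that $\e|Z(x,\theta,\xi)|^p\le Ce^{\delta|x|^2}$. Sums and products of tempered quantities are tempered.

\begin{assumption}\label{A}
\begin{itemize}
\item[(1)] There are $\eta_0>0$ and $\kappa\in(0,1)$ such that $\e\, e^{\eta_0|\Phi(x,\theta,\xi)|^2}\le Ce^{\kappa\eta_0|x|^2}$.
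\item[(2)] For each $m$, $\Phi$ has a version that is almost surely $C^\infty$ in $(x,\theta,\xi_1,\dots,\xi_m)$. The norm of each derivative is tempered.
\item[(3)] Almost surely, $\Phi(\cdot,\cdot,\xi)$ maps bounded subsets of $\X\times\Theta$ to relatively compact sets.
\item[(4)] For each $(x,\theta)$, the vectors $\partial_{\xi_i}\Phi$, $i\ge1$, almost surely span a dense subspace of $\X$.
\item[(5)] For each $\theta$ there is a point $x_*$ with the following property. For every $x$ and every neighborhood $O$ of $x_*$, we have $P_\theta^k(x,O)>0$ for all large $k$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{B}
The function $f$ is $C^\infty$, and $f$ and each of its derivatives grow at most polynomially in $x$. The learning rates are positive and nonincreasing, with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$.
\end{assumption}

Condition (3) follows from (2) in finite dimensions. Assumption \ref{A} passes to two independent copies of the model, by interleaving their noise coordinates. Hence the objective \eqref{calib} is covered.

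Lemma \ref{poisson} shows that $\pi_\theta$ exists and is unique, and that $J$ is smooth. We measure stationarity by the projected gradient
\[
\mathcal G(\theta)=\theta-\Pi\big(\theta-\nabla J(\theta)\big).
\]
It equals $\nabla J(\theta)$ whenever $|\mathcal G(\theta)|$ is smaller than the distance from $\theta$ to $\partial\Theta$.

\begin{theorem}\label{main}
Under Assumptions \ref{A} and \ref{B}, the algorithm \eqref{alg} has the following properties.
\begin{itemize}
\item[(i)] Almost surely, $K_n$ is eventually equal to a finite value $K_\infty$.
\item[(ii)] Almost surely, $\lim_{n\to\infty}|\mathcal G(\theta_n)|=0$.
\item[(iii)] Let $\alpha_n=\alpha n^{-\gamma}$ with $\alpha>0$ and $\frac34<\gamma<1$. Let $\theta^*$ be an interior point of $\Theta$ at which $\nabla J$ vanishes and $\He=\nabla^2J(\theta^*)$ is positive definite. Let $\tu$ be any tuning for which the event $\mathcal E=\{\theta_n\to\theta^*,\ \tu_{K_\infty}=\tu\}$ has positive probability. Then there is a deterministic positive semidefinite matrix $\Gamma$ such that, conditionally on $\mathcal E$,
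\[
\sqrt n\,\Big(\frac1n\sum_{j=1}^n\theta_j-\theta^*\Big)\ \Longrightarrow\ \mathcal N\big(0,\He^{-1}\Gamma\He^{-1}\big).
\]
\end{itemize}
\end{theorem}

\begin{theorem}\label{models}
Assumption \ref{A} holds for each of the following models.
\begin{itemize}
\item[(a)] The SDE \eqref{sde} on $\R^d$, under these conditions:
\begin{itemize}
\item $\mu$ and $\sigma$ are smooth with polynomially growing derivatives, and $\sigma$ and $\nabla_x\sigma$ are bounded;
\item $\langle\mu(x,\theta),x\rangle\le C-c|x|^2$ for some $c>0$, and $\langle\nabla_x\mu(x,\theta)u,u\rangle\le(C_\delta+\delta|x|^2)|u|^2$ for every $\delta>0$;
\item for each $\theta$, the parabolic H\"ormander condition holds at every point and the stationary distribution is unique.
\end{itemize}
\item[(b)] The vorticity equation on the space $\X$ of mean-zero functions in $L^2(\mathbb T^2)$,
\begin{equation}\label{NS}
dX_t=\big(\nu(\theta)\Delta X_t+B(X_t,X_t)+F(\theta)\big)dt+Q(\theta)\big(a(X_t,\theta)\,dt+dW_t\big).
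\end{equation}
Here $B(x,y)=-(\mathcal Kx)\cdot\nabla y$, and $\mathcal K$ is the Biot--Savart operator. The conditions are:
\begin{itemize}
\item $\nu>0$ and $Q$ are smooth in $\theta$, and $F$ is smooth with values in $\X\cap H^k$ for every $k$;
\item the feedback $a$ takes values in $\R^r$ and is smooth and bounded, with bounded derivatives;
\item the range of $Q(\theta)$ is $\X_0=\operatorname{span}\{\cos(k\cdot z),\sin(k\cdot z):k\in\mathcal Z\}$, where the finite set $\mathcal Z\subset\mathbb Z^2\setminus\{0\}$ generates the group $\mathbb Z^2$ and contains two vectors of different lengths.
\end{itemize}
\end{itemize}
\end{theorem}

The bound on $\nabla_x\mu$ in (a) holds for every quadratic drift, and for Langevin drifts whose potential has Hessian bounded below. In particular, (a) includes the weakly damped Lorenz 96 models, which are proved to be chaotic in \cite{BBP}. In (b) one may take $\mathcal Z=\{(1,0),(1,1)\}$. The feedback may be a $\tanh$ neural network of finitely many bounded sensor readings, and $f$ may be the energy, the enstrophy or a polynomial in Fourier modes.

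The next result shows that a change of algorithm is necessary, even within class (a). Let $W^j,\hat W^j$, $j=1,2,3$, be independent Brownian motions in $\R^3$. Let $\mathbf e=(1,0,0)^\top$ and consider
\begin{equation}\label{bad}
dX_t=(\theta\mathbf e-X_t)\,dt+\sum_{j=1}^3\big(\cos(2X_t^j)\,dW_t^j+\sin(2X_t^j)\,d\hat W_t^j\big).
\end{equation}
In law this is an Ornstein--Uhlenbeck process. With $f(x)=x^1$ and $\beta=0$, the objective \eqref{calib} is $\theta^2$.

\begin{proposition}\label{failure}
For this model, and every continuous $\alpha_t\ge0$ with $\int_0^\infty\alpha_t\,dt=\infty$, the algorithm \eqref{WS} satisfies $\sup_t|\theta_t|=\infty$ almost surely.
\end{proposition}

\section{Proof of Theorem \ref{main}}\label{sec:proof}

We will split $G_n$ into the gradient $\nabla J(\theta_n)$, a martingale difference, a telescoping term and a small remainder. Generic positive constants are denoted by $C$ and $c$.

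Let $\eta=\min(1,\eta_0/16)$, $V(x)=e^{\eta|x|^2}$ and $\kappa'=(1+\kappa)/2$. Assumption \ref{A}(1) and Jensen's inequality give
\begin{equation}\label{lyap}
P_\theta V^p\le CV^{\kappa p}\le\tfrac12V^p+C,\qquad 1\le p\le16.
\end{equation}
In particular $\sup_n\e V(X_n)^8<\infty$, however the parameters are chosen. By the Cauchy--Schwarz inequality, every tempered $Z$ satisfies
\begin{equation}\label{temp}
\e\big[|Z|\,V(\Phi)^p\big]\le CV(x)^{\kappa'p},\qquad 1\le p\le8 .
\end{equation}

Let $\cC$ be the space of smooth functions $\varphi$ on $\X$ for which all the seminorms
\[
[\varphi]_j=\max_{1\le i\le j}\ \sup_x\frac{\|D^i\varphi(x)\|}{V(x)}
\]
are finite. Integration along a ray gives $|\varphi(x)-\varphi(0)|\le C[\varphi]_1V(x)$. By \eqref{temp}, all derivatives of $\varphi(\Phi)$ are integrable, locally uniformly in $(x,\theta)$. Taylor's formula with integral remainder therefore justifies differentiation under the expectation, and $P_\theta\cC\subset\cC$.

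For a probe, let $V(\Lambda)$ be $V(y)$ or $\max(V(y),V(y'))$ according to its kind, and put $\|\Lambda\|=|\Lambda|\,V(\Lambda)$. Probes vanish on constants, and
\begin{equation}\label{dual}
|\Lambda\varphi|\le C[\varphi]_1\|\Lambda\|.
\end{equation}

\begin{proposition}\label{probe}
The following hold uniformly in $\theta$ and in the deterministic initial probe $\Lambda_0$.
\begin{itemize}
\item[(i)] For every tuning $(m,\varepsilon)$ and every $\varphi\in\cC$,
\[
\e\,\Lambda_1\varphi=\Lambda_0P_\theta\varphi,\qquad \e\|\Lambda_1\|^8\le C_m\|\Lambda_0\|^8,\qquad\sup_k\e V(\Lambda_k)^8\le CV(\Lambda_0)^8,
\]
where $C_m$ does not depend on $\varepsilon$.
\item[(ii)] For all sufficiently large $m$ and all $\varepsilon\le\varepsilon_0(m)$, there are $C,c>0$ such that
\begin{equation}\label{decay}
\e\|\Lambda_k\|^8\le Ce^{-ck}\|\Lambda_0\|^8,\qquad k\ge0 .
\end{equation}
\end{itemize}
\end{proposition}

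The proof is in Appendix \ref{app:probe}. We call a tuning \emph{stable} if it satisfies \eqref{decay}. The next lemma is proved in Appendix \ref{app:poisson}. Its statement does not involve a tuning.

\begin{lemma}\label{poisson}
Each $P_\theta$ has a unique invariant probability measure $\pi_\theta$, and $J$ is $C^\infty$ on $\Theta$. There are linear operators $\cS_\theta$ on $\cC$ such that $(I-P_\theta)\cS_\theta\varphi=\varphi-\pi_\theta\varphi$. Define
\[
\hat f_\theta=\cS_\theta f_\theta,\qquad g_\theta(x)=\nabla_\theta f(x,\theta)+\e\big[(D_\theta\Phi)^*\nabla\hat f_\theta(\Phi)\big],\qquad h_\theta=\cS_\theta g_\theta .
\]
Then $h_\theta-P_\theta h_\theta=g_\theta-\nabla J(\theta)$, and
\[
[\hat f_\theta]_1\le C,\qquad|g_\theta|+|h_\theta|\le CV,\qquad|h_\theta-h_{\theta'}|\le C|\theta-\theta'|V .
\]
Moreover $|P_\theta\varphi-P_{\theta'}\varphi|\le C[\varphi]_1|\theta-\theta'|V$ for $\varphi\in\cC$.
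\end{lemma}

Let $\omega_n$ collect all the random variables available to iteration $n$, so that the $\omega_n$ are i.i.d. Let $\mathcal F_n=\sigma(\omega_1,\dots,\omega_{n-1})$. We first prove part (i) of the theorem, together with a pathwise moment bound.

\begin{lemma}\label{moment}
Almost surely, $K_\infty<\infty$ and
\begin{equation}\label{ces}
\sum_{j\le n}\big(Z_j^4+V(X_j)^4\big)=O(n).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{lyap}, $V(X_{j+1})^4$ is at most $\frac12V(X_j)^4+C$ plus a martingale difference that is bounded in $L^2$. The strong law for martingales gives $\sum_{j\le n}V(X_j)^4=O(n)$.

Fix a stable tuning $\tu^*$, and put $Z_j^*=Z_j\one\{\tu_{K_j}=\tu^*\}$. By \eqref{temp}, the initial probe of iteration $j$ satisfies $\e[\|\Lambda_0\|^8\mid\mathcal F_j]\le CV(X_j)^8$. Now use \eqref{dual}, \eqref{decay} and Minkowski's inequality. Since $\sum_kq_k^{-1}e^{-ck/8}<\infty$, we obtain
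\[
\e\big[(Z_j^*)^8\mid\mathcal F_j\big]\le CV(X_j)^8 .
\]
A second application of the strong law shows that $K^*=\sup_n\frac1n\sum_{j\le n}(Z_j^*)^4$ is almost surely finite.

There is an integer $K\ge K^*$ with $\tu_K=\tu^*$. If the counter reaches $K$, step 4 never increases it again. Hence $K_\infty\le K$. After the last change of the counter, step 4 bounds the sum of the $Z_j^4$ up to time $n$ by $nK_\infty$. This proves \eqref{ces}.
\end{proof}

The final tuning need not be stable, and for an unstable tuning $G_n$ need not even be integrable. To deal with this, fix an arbitrary tuning $\tu$ for the rest of the section, and let $\Omega_\tu=\{\tu_{K_\infty}=\tu\}$. There are countably many tunings, so it suffices to argue on $\Omega_\tu$. Constants may now depend on $\tu$.

\begin{lemma}\label{stopped}
There are $\mathcal F_{n+1}$-measurable variables $\tilde G_n$ such that
\[
\e[\tilde G_n\mid\mathcal F_n]=g_{\theta_n}(X_n),\qquad\e|\tilde G_n|^8\le Cn^{8/3},
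\]
and such that, almost surely on $\Omega_\tu$, $\tilde G_n=G_n$ for all large $n$.
\end{lemma}

\begin{proof}
Condition on $\mathcal F_n$ and write $(x,\theta)=(X_n,\theta_n)$. Run the probe with the randomness $\omega_n$ and the tuning $\tu$, whatever the actual tuning is. Put $\hat\Lambda_k=q_k^{-1}\one\{N\ge k\}\Lambda_k$, and use the filtration generated by the $\Lambda_j$ and $\one\{N\ge j\}$ with $j\le k$.

By Proposition \ref{probe}(i), the conditional mean of $\hat\Lambda_{k+1}\varphi$ is $\hat\Lambda_kP_\theta\varphi$. The function $\hat f_\theta-f_\theta-P_\theta\hat f_\theta$ is constant. Therefore
\[
\mathcal M_k=\sum_{j<k}\hat\Lambda_jf_\theta+\hat\Lambda_k\hat f_\theta
\]
is a martingale. Let $T=\inf\{k:|\hat\Lambda_k|>n^{1/3}\}$ and define $\tilde G_n=\nabla_\theta f(x,\theta)+\mathcal M_T$. This makes sense for $T=\infty$, because $\mathcal M_k$ is constant for $k>N$.

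On $\{T>k\}$ we have $\|\hat\Lambda_k\|\le n^{1/3}\one\{N\ge k\}V(\Lambda_k)$. Since $q_k/q_{k+1}\le e$, Proposition \ref{probe}(i) gives
\[
\e\big[\|\hat\Lambda_{k+1}\|^8;\,T>k\big]\le C\,\e\big[\|\hat\Lambda_k\|^8;\,T>k\big]\le Cn^{8/3}q_kV(x)^8 .
\]
By \eqref{dual} and Lemma \ref{poisson}, $\sup_k|\mathcal M_{k\wedge T}|\le C\sum_{k\le T}\|\hat\Lambda_k\|$. As $\sum_kq_k^{1/8}<\infty$, this supremum has $L^8$ norm at most $Cn^{1/3}V(x)$. This proves the moment bound. It also gives $\e\mathcal M_T=\e\,\Lambda_0\hat f_\theta$, which is the claim about the mean.

On $\Omega_\tu$, the actual tuning is $\tu$ for large $n$, and $Z_n=O(n^{1/4})$ by \eqref{ces}. Thus $T=\infty$ and $\tilde G_n=G_n$ for large $n$.
\end{proof}

Write $h_n=h_{\theta_n}(X_n)$ and define
\[
M_n=\tilde G_n-g_{\theta_n}(X_n)+h_{\theta_n}(X_{n+1})-P_{\theta_n}h_{\theta_n}(X_n),\qquad r_n=h_{n+1}-h_{\theta_n}(X_{n+1}).
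\]
The preceding lemmas give
\begin{equation}\label{Mr}
\e[M_n\mid\mathcal F_n]=0,\qquad\e|M_n|^8\le Cn^{8/3},\qquad|r_n|\le C\alpha_n|G_n|V(X_{n+1}).
\end{equation}
Almost surely on $\Omega_\tu$, we have for large $n$
\begin{equation}\label{dec}
G_n=\nabla J(\theta_n)+M_n+(h_n-h_{n+1})+r_n,\qquad\text{and}\qquad\sum_{j\le n}|M_j|^4=O(n).
\end{equation}

We will use the following consequence of summation by parts. If $a_j\ge0$ and $\sum_{j\le n}a_j=O(n)$, then
\begin{equation}\label{abel}
\sum_{j\le n}b_ja_j=O\Big(\sum_{j\le n}b_j\Big)\quad\text{for every positive nonincreasing sequence }(b_j).
\end{equation}
For example, $\sum\alpha_n^2|G_n|^2<\infty$ almost surely.

\begin{lemma}\label{fluct}
Let $\psi:\Theta\to\R^\ell$ be Lipschitz. Let $(c_n)$ be deterministic, positive and nonincreasing, with $\sum c_n^2<\infty$. Then the series $\sum_nc_n\langle\psi(\theta_n),G_n-\nabla J(\theta_n)\rangle$ converges almost surely.
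\end{lemma}

\begin{proof}
Work on $\Omega_\tu$ and put $b_n=\langle\psi(\theta_n),h_n\rangle$. By \eqref{dec}, for large $n$,
\[
\langle\psi(\theta_n),G_n-\nabla J(\theta_n)\rangle=\langle\psi(\theta_n),M_n\rangle+(b_n-b_{n+1})+O\big(\alpha_n|G_n|V(X_{n+1})\big).
\]
The last term contributes an absolutely convergent series, by \eqref{ces}, \eqref{abel} and $\sum c_n\alpha_n<\infty$.

For the middle term, note that $c_n=O(n^{-1/2})$ and $b_n=O(n^{1/4})$. Also $\sum(c_{n-1}-c_n)|b_n|$ has finite expectation. Summation by parts shows that $\sum c_n(b_n-b_{n+1})$ converges.

Finally, let $d_n=c_n\langle\psi(\theta_n),M_n\rangle$. By \eqref{Mr}, $\e\sup_n|d_n|^8\le C\sum n^{-4/3}<\infty$. Hence the martingale $\sum d_n$, stopped when $\sum d_n^2$ first exceeds a given level, is bounded in $L^2$. It follows that $\sum d_n$ converges almost surely on the event $\{\sum d_n^2<\infty\}$. By \eqref{dec} and \eqref{abel}, this event contains $\Omega_\tu$ up to a null set.
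\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Let $L>0$ be a Lipschitz constant of $\nabla J$. Put
\[
\tilde J(\theta)=\min_{y\in\Theta}\big\{J(y)+L|y-\theta|^2\big\}.
\]
The function in braces is strongly convex. Its minimizer $\hat\theta$ is characterized by
\begin{equation}\label{opt}
\langle\nabla J(\hat\theta)+2L(\hat\theta-\theta),\,y-\hat\theta\rangle\ge0\quad\text{for all }y\in\Theta .
\end{equation}
Adding two copies of \eqref{opt} shows that $\hat\theta$ is $2$-Lipschitz in $\theta$. Let $\psi(\theta)=\theta-\hat\theta$. Taking $y=\theta$ in \eqref{opt} gives $\langle\nabla J(\theta),\psi(\theta)\rangle\ge L|\psi(\theta)|^2$. Also \eqref{opt} says that $\hat\theta=\Pi(\hat\theta-\nabla J(\hat\theta)+2L\psi(\theta))$, so $|\mathcal G(\hat\theta)|\le2L|\psi(\theta)|$. Since $\mathcal G$ is Lipschitz, $|\mathcal G|\le C|\psi|$. It therefore suffices to prove that $\psi(\theta_n)\to0$.

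The projection is nonexpansive, so for every $y\in\Theta$,
\begin{equation}\label{nonexp}
|\theta_{n+1}-y|^2\le|\theta_n-y|^2-2\alpha_n\langle\theta_n-y,G_n\rangle+\alpha_n^2|G_n|^2 .
\end{equation}
The choice $y=\hat\theta_n$ yields
\[
\tilde J(\theta_{n+1})\le\tilde J(\theta_n)-2L^2\alpha_n|\psi(\theta_n)|^2-2L\alpha_n\langle\psi(\theta_n),G_n-\nabla J(\theta_n)\rangle+L\alpha_n^2|G_n|^2 .
\]
As $\tilde J$ is bounded, Lemma \ref{fluct} gives
\begin{equation}\label{sum}
\sum_n\alpha_n|\psi(\theta_n)|^2<\infty\quad\text{a.s.}
\end{equation}

Next apply Lemma \ref{fluct} to the identity map and to the constant coordinate vectors. It shows that $\sum_{j=n}^{k-1}\alpha_j\langle\theta_j-y,G_j-\nabla J(\theta_j)\rangle\to0$ as $n\to\infty$, uniformly in $k>n$ and $y\in\Theta$. Summing \eqref{nonexp} from $n$ to $k-1$ with $y=\theta_n$, we obtain
\[
|\theta_k-\theta_n|^2\le C\sum_{j=n}^{k-1}\alpha_j+o(1)\quad\text{uniformly in }k>n .
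\]
Suppose that $|\psi(\theta_n)|\ge2\delta$ for infinitely many $n$. Then there is $\lambda>0$ such that, for all large such $n$, we have $|\psi(\theta_k)|\ge\delta$ whenever $k\ge n$ and $\sum_{j=n}^{k-1}\alpha_j\le\lambda$. The $\alpha_k$ with these indices sum to more than $\lambda$. So the tails of the series \eqref{sum} are at least $\lambda\delta^2$, which is a contradiction.
\end{proof}

For the central limit theorem we need the limit of the empirical covariance of the $M_n$.

\begin{lemma}\label{cov}
In the setting of Theorem \ref{main}(iii), there is a deterministic matrix $\Gamma$ such that $\frac1n\sum_{j\le n}M_jM_j^\top\to\Gamma$ in probability on $\mathcal E$.
\end{lemma}

\begin{proof}
Let $\varphi\in\cC$ and $\hat\varphi=\cS_{\theta^*}\varphi$. Then
\[
\varphi(X_j)-\pi_{\theta^*}\varphi=\big[\hat\varphi(X_j)-\hat\varphi(X_{j+1})\big]+\big[\hat\varphi(X_{j+1})-P_{\theta_j}\hat\varphi(X_j)\big]+(P_{\theta_j}-P_{\theta^*})\hat\varphi(X_j).
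\]
On $\mathcal E$ the averages of all three terms tend to zero, by \eqref{ces}, the strong law for martingales and Lemma \ref{poisson}. The laws of the $X_j$ are tight, by \eqref{lyap} and \eqref{tight} below. On a compact set, a bounded continuous function is a uniform limit of uniformly bounded cylindrical functions in $\cC$. Hence every bounded continuous function $\varphi$ on $\X\times\Theta$ satisfies
\begin{equation}\label{erg}
\frac1n\sum_{j\le n}\varphi(X_j,\theta_j)\to\pi_{\theta^*}\varphi(\cdot,\theta^*)\quad\text{in probability on }\mathcal E .
\end{equation}

Let $G(x,\theta,\omega)$ be the estimator in \eqref{alg} with tuning $\tu$, and put
\[
M(x,\theta,\omega)=G(x,\theta,\omega)-g_\theta(x)+h_\theta(\Phi)-P_\theta h_\theta(x).
\]
On $\mathcal E$ we have $M_j=M(X_j,\theta_j,\omega_j)$ for large $j$. The only discontinuous operations in $G$ are finitely many tests $d(Y,Y')<\varepsilon U'$, in which equality has probability zero. Thus $M(\cdot,\cdot,\omega)$ is almost surely continuous at each given point.

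For bounded continuous $\chi$, we may therefore apply \eqref{erg} to $\varphi(x,\theta)=\e\chi(M(x,\theta,\omega))$. With the strong law for martingales, this gives $\frac1n\sum_{j\le n}\chi(M_j)\to\e\chi(M^*)$ in probability on $\mathcal E$. Here $M^*=M(X,\theta^*,\omega)$, with $X\sim\pi_{\theta^*}$ independent of $\omega$.

By \eqref{dec}, the empirical fourth moments of the $M_j$ are bounded on $\mathcal E$. Since $\prob(\mathcal E)>0$, truncation shows first that $\e|M^*|^4<\infty$, and then that the empirical second moments converge to $\Gamma=\e[M^*(M^*)^\top]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iii)]
We work on $\mathcal E$. Put $\Delta_n=\theta_n-\theta^*$ and $\alpha_0=\alpha_1$. Since $\alpha_nG_n\to0$, the projection is eventually inactive. Note also that $\alpha_{n-1}-\alpha_n=O(\alpha_n^2)$.

\emph{A preliminary rate.} Let $S_n=\sum_{j<n}(G_j-\nabla J(\theta_j))$. Lemma \ref{fluct} and Kronecker's lemma give $S_n=o(n^{1/2+\delta})$ for every $\delta>0$. Write $\nabla J(\theta_n)=\He_n\Delta_n$, where $\He_n\to\He$. For large $n$, the sequence $y_n=\Delta_n+\alpha_{n-1}S_n$ satisfies
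\[
y_{n+1}=(I-\alpha_n\He_n)y_n+O(\alpha_n^2|S_n|),\qquad\|I-\alpha_n\He_n\|\le1-c\alpha_n .
\]
As $\gamma<1$, induction gives $y_n=O(\alpha_nn^{1/2+\delta})$, and hence $\Delta_n=O(n^{1/2-\gamma+\delta})$. Since $\gamma>\frac34$, it follows that $\sum_{j\le n}|\Delta_j|^2=o(\sqrt n)$.

\emph{Linearization.} Put $z_n=\Delta_n-\alpha_{n-1}h_n$, and define $\rho_n$ by
\[
z_{n+1}=(I-\alpha_n\He)z_n-\alpha_n(M_n+\rho_n).
\]
By \eqref{dec}, $|\rho_n|\le C(|\Delta_n|^2+\alpha_n|h_n|+|r_n|)$ for large $n$. The preliminary rate, \eqref{ces} and \eqref{abel} give $\sum_{j\le n}(|\rho_j|+|z_j-\Delta_j|)=o(\sqrt n)$. Define
\[
B_{nj}=\alpha_j\sum_{i=j}^{n-1}\prod_{k=j+1}^i(I-\alpha_k\He).
\]
By \cite[Lemma 1]{PJ}, these deterministic matrices are uniformly bounded and satisfy $\frac1n\sum_{j<n}\|B_{nj}-\He^{-1}\|\to0$. Solving the recursion for $z_n$ and summing, we find
\[
\frac1{\sqrt n}\sum_{j\le n}\Delta_j=-\frac1{\sqrt n}\sum_{j<n}B_{nj}M_j+o(1).
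\]

\emph{The martingale limit.} We apply McLeish's argument \cite{McL} on the event $\mathcal E$. Fix $a\in\R^\ell$ and put $\zeta_{nj}=n^{-1/2}\langle a,B_{nj}M_j\rangle$. By \eqref{Mr}, $\e\max_j|\zeta_{nj}|^8\le Cn^{-1/3}$. By Lemma \ref{cov}, \eqref{dec} and the Cauchy--Schwarz inequality,
\[
\sum_{j<n}\zeta_{nj}^2\to b:=a^\top\He^{-1}\Gamma\He^{-1}a\quad\text{in probability on }\mathcal E .
\]
Let $E_n$ be the product of the factors $1+i\zeta_{nj}$ over those $j<n$ for which $\sum_{k<j}\zeta_{nk}^2\le b+1$. Then $|E_n|^2\le e^{b+1}(1+\max_j\zeta_{nj}^2)$, so $E_n$ is bounded in $L^2$. For fixed $k$, the martingale property shows that $\e[E_n\mid\mathcal F_k]$ is the corresponding product over $j<k$, which tends to $1$. Thus $E_n\to1$ weakly in $L^2$.

Since $e^{i\zeta}=(1+i\zeta)\exp(-\zeta^2/2+O(|\zeta|^3))$, the difference $\exp(i\sum_j\zeta_{nj})-e^{-b/2}E_n$ tends to zero in probability on $\mathcal E$. It is uniformly integrable, so
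\[
\e\Big[\one_{\mathcal E}\exp\Big(i\sum_{j<n}\zeta_{nj}\Big)\Big]\to e^{-b/2}\,\prob(\mathcal E).
\]
This is the asserted convergence.
\end{proof}

\begin{remark}
Suppose that $\theta$ and a stable tuning are held fixed. By \eqref{decay}, the martingale in Lemma \ref{stopped} is then dominated in $L^8$ without stopping. So \eqref{dec} holds for all $n$, with $r_n=0$ and with $M_n$ bounded in $L^8$. Consequently
\[
\e\Big|\frac1n\sum_{j\le n}G_j-\nabla J(\theta)\Big|^2\le\frac Cn .
\]
The linear response of the models in Theorem \ref{models} can thus be computed at the Monte Carlo rate, with no logarithmic loss.
\end{remark}

\section{Applications of the Online Algorithm}\label{sec:app}

We now prove Theorem \ref{models}. Both models satisfy an energy inequality
\[
d|X_t|^2\le(C-2cD_t)\,dt+d\mathsf m_t,\qquad D_t\ge|X_t|^2,\qquad d\langle\mathsf m\rangle_t\le C|X_t|^2dt,
\]
where $\mathsf m$ is a continuous local martingale. In case (a), $D_t=|X_t|^2$. In case (b), $D_t=\|X_t\|_1^2$, where $\|x\|_1=|\nabla x|$.

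Let $\mathsf n_t=\int_0^te^{cs}d\mathsf m_s$. For a small constant $\lambda>0$ and all $t\le1$, It\^o's formula gives
\begin{equation}\label{energy}
e^{ct}|X_t|^2+\frac c2\int_0^tD_s\,ds\le|x|^2+C+\Xi,\qquad\Xi=\sup_{t\le1}\Big(\mathsf n_t-\frac\lambda2\langle\mathsf n\rangle_t\Big).
\end{equation}
The exponential martingale inequality gives $\prob(\Xi>z)\le e^{-\lambda z}$. This proves condition (1), with $\kappa=e^{-c}$. It also shows that $\sup_{t\le1}|X_t|$ and $\int_0^1D_s\,ds$ are tempered, and that for all small $\delta>0$,
\begin{equation}\label{expD}
\e\exp\Big(\delta\int_0^1D_s\,ds\Big)\le Ce^{2\delta|x|^2/c}.
\end{equation}

\subsection{Hypoelliptic SDEs}

\emph{Conditions (2) and (3).} Shifting $(\xi_1,\dots,\xi_m)$ by $z\in\R^m$ adds the drift $\sigma\sum_iz_ie_i(t)$. The bounds in (a) persist, locally uniformly in $z$. Each derivative $\zeta_t$ of the solution with respect to $(x,\theta,z)$ solves a linear SDE. Its homogeneous part is the first variational equation. Its source terms are polynomially bounded in $X_t$ and in derivatives of lower order.

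Multiply $\zeta_t$ by $\exp(-\int_0^t(C_\delta+\delta|X_s|^2)ds)$. The homogeneous drift is then bounded above as a quadratic form, and $\nabla_x\sigma$ is bounded. The Burkholder--Davis--Gundy and Gronwall inequalities therefore bound the moments of the supremum of this product by moments of the sources. Since $\delta$ is arbitrary, \eqref{expD}, H\"older's inequality and induction on the order show that $\sup_{t\le1}|\zeta_t|$ is tempered.

An SDE with smooth coefficients has a flow that is smooth in the initial point and parameters up to explosion \cite[Section 4.7]{Kunita}. Explosion is excluded as in \cite{Li}. Let $(x,\theta,z)$ range over a compact convex body, and let $\tau_L$ be the first time one of these solutions has norm $L$. Apply the Sobolev embedding $W^{1,p}\subset L^\infty$, for large $p$, to the flow at time $1\wedge\tau_L$. The moment bounds give $L^p\,\prob(\tau_L\le1)\le C$. So the time-one map $\Psi(x,\theta,z,\xi)$ is almost surely defined and smooth for all $(x,\theta,z)$.

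For each $z$, we have $\Psi(\cdot,\cdot,z,\xi)=\Phi(\cdot,\cdot,\xi+z)$ almost surely. By Fubini's theorem, we may freeze the first $m$ coordinates of $\xi$ at a value for which this identity holds for almost every $z$ and almost every choice of the other coordinates. Letting $z$ vary gives the smooth version required in (2). Condition (3) follows from continuity.

\emph{Condition (4).} Let $\mathcal J_t=D_xX_t$, which is invertible. Then
\[
\partial_{\xi_i}\Phi=\mathcal J_1\int_0^1\mathcal J_s^{-1}\sigma(X_s,\theta)e_i(s)\,ds .
\]
These vectors span $\R^d$ if $\int_0^t\mathcal J_s^{-1}\sigma\sigma^\top\mathcal J_s^{-\top}ds$ is positive definite for some $t\le1$. Under H\"ormander's condition at $x$, this matrix is almost surely positive definite for every $t>0$ \cite[Section 2.3]{Nualart}. The cited result assumes bounded derivatives. It applies here after cutting off the coefficients away from $x$, because $t$ may be taken arbitrarily small.

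\emph{Condition (5).} Under H\"ormander's condition, the transition density $p_t(x,y)$ exists and is jointly continuous for $t>0$ \cite{IK}. The time averages of the laws of $X_t$ are tight, so by uniqueness they converge to $\pi_\theta$. Hence each neighborhood of a point $x_1\in\operatorname{supp}\pi_\theta$ is reached with positive probability from every $x$.

Choose $x_*$ with $p_1(x_1,x_*)>0$. By continuity and the Chapman--Kolmogorov equation, for every $x$ there is a time $t$ with $p_t(x,x_*)>0$. The set $\{t>0:p_t(x_*,x_*)>0\}$ is thus nonempty, open and closed under addition. It therefore contains all large $t$. It follows that $p_t(x,x_*)>0$ for all large $t$, which gives (5). \qed

\subsection{Two-Dimensional Navier--Stokes Equations}

We use the classical pathwise theory; see \cite[Chapter 2]{KS}. For each continuous path $W$, equation \eqref{NS} has a unique solution, which depends continuously on $x$ and $W$. The function $Y=X-Q(\theta)W$ belongs to
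\[
\mathcal W=L^2(0,1;H^1)\cap H^1(0,1;H^{-1})\subset C([0,1];\X),
\]
and to $C^1((0,1];H^k)$ for every $k$. The norm $\|X_1\|_1$ is bounded on bounded sets of $(x,\theta)$. The feedback is bounded and Lipschitz with values in $\X_0$, so it does not affect these facts. In particular, condition (3) holds.

\emph{Condition (2).} Put $\tilde B(x,y)=B(x,y)+B(y,x)$ and $L_t=\nu\Delta+\tilde B(X_t,\cdot)+Q\,D_xa(X_t,\theta)$. We have $\|B(x,y)\|_{H^{-1}}\le C|x|\,\|y\|_1$ and $\langle B(x,\zeta),\zeta\rangle=0$. Ladyzhenskaya's inequality gives
\[
|\langle B(\zeta,x),\zeta\rangle|\le C\|x\|_1|\zeta|^{3/2}\|\zeta\|_1^{1/2}\le\tfrac\nu4\|\zeta\|_1^2+C\|x\|_1^{4/3}|\zeta|^2 .
\]
Hence the equation $\dot\zeta=L_t\zeta+b$ is uniquely solvable in $\mathcal W$, and
\begin{equation}\label{lin}
\|\zeta\|_*:=\sup_{t\le1}|\zeta_t|+\|\zeta\|_{L^2H^1}\le C\exp\Big(C\int_0^1D_s^{2/3}ds\Big)\big(|\zeta_0|+\|b\|_{L^2H^{-1}}\big).
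\end{equation}
The equation for $Y$, with its initial condition, is a smooth equation from $\mathcal W$ to $L^2H^{-1}\times\X$. By the implicit function theorem, $Y$ is smooth in $(x,\theta,\xi_1,\dots,\xi_m)$.

Each derivative of $Y$ solves the linear equation above. The norm of its source is polynomially bounded in $\sup_{t\le1}|W_t|$, in $\|Y\|_*$, and in the norms $\|\cdot\|_*$ of derivatives of lower order. The exponential in \eqref{lin} is tempered, by \eqref{expD} and Young's inequality. Condition (2) follows by induction.

For the remaining conditions we need an algebraic fact from \cite[Section 4]{HM06}. Call $\cos(k\cdot z)$ and $\sin(k\cdot z)$, with $k\ne0$, \emph{modes}. Our hypothesis on $\mathcal Z$ implies the following.
\begin{itemize}
\item[(S)] Let $E\supset\X_0$ be a linear space of trigonometric polynomials. If $\tilde B(\phi',\phi)\in E$ for all modes $\phi'\in\X_0$ and $\phi\in E$, then $E$ contains every mode.
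\end{itemize}

\emph{Condition (4).} We adapt the argument of Mattingly and Pardoux \cite{MP}. Let $\mathcal J_{s,t}$ be the propagator of $L_t$, so that $\partial_{\xi_i}\Phi=\int_0^1\mathcal J_{s,1}Qe_i(s)\,ds$. Fix a Brownian path whose quadratic covariations along dyadic partitions take their usual values. Suppose that $\psi$ is orthogonal to every $\partial_{\xi_i}\Phi$, and put $\psi_s=\mathcal J_{s,1}^*\psi$.

Let $E$ be the space of mean-zero trigonometric polynomials $\phi$ such that $\langle\psi_s,\phi\rangle=0$ for all $s\in(0,1]$. Then $\X_0\subset E$. For $\chi\in C^1((0,1];H^2)$, the adjoint equation gives $\frac d{ds}\langle\psi_s,\chi_s\rangle=\langle\psi_s,\dot\chi_s-L_s\chi_s\rangle$, which is continuous in $s$. Take $\chi=\phi\in E$. The feedback term lies in $\X_0$ and drops out, so
\[
0=\langle\psi_s,\nu\Delta\phi+\tilde B(Y_s,\phi)\rangle+\sum_{j=1}^rW_s^j\,\langle\psi_s,\tilde B(Q_j,\phi)\rangle ,
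\]
where $Q_j$ are the columns of $Q$. All the inner products are $C^1$ in $s$. The quadratic variation of the right side on a dyadic subinterval of $(0,1]$ is therefore the integral of $\sum_j\langle\psi_s,\tilde B(Q_j,\phi)\rangle^2$. It must vanish, so $\tilde B(Q_j,\phi)\in E$. By (S), $\psi=\psi_1=0$.

\emph{Condition (5).} We take $x_*=0$. Approximate controllability goes back to \cite{AS}, and we use the scaling argument of \cite{GHM}. By Girsanov's theorem we may assume $a=0$. Replace $\dot W$ by a piecewise constant control. Write $x\leadsto y$ if $x$ can be steered arbitrarily close to $y$ in arbitrarily short time. This relation is transitive, by continuity in the initial condition. Hence the trigonometric polynomials $\phi$ such that $x\leadsto x+t\phi$ for all $x\in\X$ and $t\in\R$ form a linear space $E$.

Suppose that a smooth function $\bar X$ solves the controlled equation on $[0,\delta]$ up to a residual of $L^2$ norm $O(\delta^{-1/2})$, and that $\|\nabla\bar X\|_\infty=O(\delta^{-1/2})$. For a true solution $X$, the energy estimate gives $\frac d{dt}|X-\bar X|\le C\delta^{-1/2}(1+|X-\bar X|)$. Therefore
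\[
|X_\delta-\bar X_\delta|\le(1+o(1))|X_0-\bar X_0|+o(1)\qquad(\delta\to0).
\]
Let $x'$ be smooth and arbitrarily close to $x$. For $\phi\in\X_0$, apply this estimate to $\bar X_t=x'+(t/\delta)\phi$, with the control term $\phi/\delta$. This shows that $\X_0\subset E$.

For $\phi\in E$, first steer from $x$ close to $x+\delta^{-1/2}\phi$. Then evolve freely for time $\delta$, and finally steer by $-\delta^{-1/2}\phi$. During the free evolution, the estimate applies to
\[
\bar X_t=x'+\delta^{-1/2}\phi+(t/\delta)B(\phi,\phi).
\]
We conclude that $x\leadsto x+B(\phi,\phi)$. If $\phi_1,\phi_2\in E$ are modes and $\phi=t\phi_1+\phi_2$, then $B(\phi,\phi)=t\tilde B(\phi_1,\phi_2)$. So (S) applies, $E$ is dense, and $x\leadsto0$ for every $x$.

Free solutions satisfy $|X_t|\le|X_0|+t|F|$. Given an integer $k\ge1$, we can thus evolve freely until shortly before time $k$, steer close to $0$, and remain close to $0$ until time $k$. Continuity in $W$ and the full support of Wiener measure now give (5). \qed

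\subsection{A Model for which Forward Propagation Diverges}

\begin{proof}[Proof of Proposition \ref{failure}]
For the model \eqref{bad}, the algorithm \eqref{WS} reads
\[
d\tilde X=(\mathbf e-\tilde X)\,dt+2\sum_{j=1}^3\tilde X^j\,dB^j,\qquad d\bar X^1=(\theta_t-\bar X^1)\,dt+\sqrt3\,d\bar B,\qquad\dot\theta_t=-2\alpha_t\bar X^1\tilde X^1 .
\]
Here $dB^j=-\sin(2X^j)\,dW^j+\cos(2X^j)\,d\hat W^j$, and $\sqrt3\,\bar B$ is the martingale part of $\bar X^1$. By L\'evy's theorem, $B^1,B^2,B^3,\bar B$ are independent Brownian motions. The generator of $\tilde X$ is $\mathcal L=2|x|^2\Delta+(\mathbf e-x)\cdot\nabla$, and
\[
\mathcal L\big(|x|^2+2x^1\big)=10|x|^2+2,\qquad\mathcal L\log|x|\ge1-|x|^{-1}.
\]
The first identity shows that $\tilde X$ leaves every ball in finite time. While $|\tilde X|\ge2$, the process $\log|\tilde X|$ has drift at least $\frac12$, and its martingale part is twice a Brownian motion. So, from radius $4$, it avoids radius $2$ forever with probability bounded below. Hence $\liminf t^{-1}\log|\tilde X_t|\ge\frac12$ almost surely.

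Let $E_n$ be the event that $\tilde X_t^1>|\tilde X_n|$ for all $t\in[n+1,n+2]$. When $|\tilde X_n|\ge1$, the process $\tilde X_{n+t}/|\tilde X_n|$ starts on the unit sphere. It solves the same equation with $\mathbf e$ replaced by $\delta\mathbf e$, for some $\delta\in[0,1]$. This equation is elliptic on the connected set $\R^3\setminus\{0\}$. The support theorem, lower semicontinuity and compactness give a uniform positive lower bound for the conditional probability of $E_n$.

Since $\int\alpha_t\,dt=\infty$, infinitely many $n$ satisfy $\int_{n+1}^{n+2}\alpha_t\,dt\ge n^{-2}$. Keep an infinite set of them, spaced at least two apart. By the conditional Borel--Cantelli lemma, $E_n$ occurs for infinitely many $n$ in this set.

Suppose that $\sup_t|\theta_t|\le L$ for an integer $L$. Then $\bar X_t^1\ge O_t-L-o(1)$, where $O_t=\sqrt3\int_0^te^{s-t}d\bar B_s$. The Ornstein--Uhlenbeck process $O$ is mixing and independent of $\tilde X$. Almost surely, it therefore exceeds $L+2$ throughout infinitely many of the intervals $[n+1,n+2]$ just selected. Along those intervals,
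\[
\theta_{n+1}-\theta_{n+2}\ge2n^{-2}|\tilde X_n|\to\infty ,
\]
which is a contradiction.
\end{proof}

\section{Conclusion}

Online optimization over a stationary distribution does not require stable trajectories. One algorithm, with no model-dependent constants, converges for hypoelliptic SDEs that are dissipative at infinity and for the stochastic Navier--Stokes equations. It attains the asymptotic rate of stochastic gradient descent with independent data.

The result has limits. It gives stationary points rather than global minimizers. We assume that the model and its variational equations are simulated exactly, as the theory in \cite{WS1,WS2} also does, and we report no numerical experiments. The constants are not explicit. They can be very large when the stationary distribution has many active dimensions, because two independent trajectories then take a long time to come close. Obtaining useful constants through better couplings in the pair phase is a natural next problem.

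\appendix

\section{Proof of Proposition \ref{probe}}\label{app:probe}

Assumption \ref{A}(3) has two consequences. First, $D_x\Phi$ is almost surely a compact operator, being the derivative of a compact map. Second,
\begin{equation}\label{tight}
\{P_\theta(x,\cdot):|x|\le L,\ \theta\in\Theta\}\ \text{ is tight for every }L .
\end{equation}
Indeed, let $\Pi_k$ be finite-rank projections increasing to the identity. Over this set of $(x,\theta)$, almost surely $\sup|\Phi|<\infty$ and $\sup|(I-\Pi_k)\Phi|\to0$.

The first lemma controls the tangent phase.

\begin{lemma}\label{damp}
Let $1\le p\le8$, and let $Z\ge0$ be tempered and independent of $m$. Define $T_m\varphi(x)=\e[\|R\|^pZ\,\varphi(\Phi)]$. Then, uniformly in $\theta$,
\[
T_mV^p\le CV^p,\qquad T_m^2V^p\le\delta_mV^p,
\]
where $C$ does not depend on $m$ and $\delta_m\to0$.
\end{lemma}

\begin{proof}
Write $A_m$ for $A$, and put $E_m=(I+mA_mA_m^*)^{-1}$. From \eqref{Rs}, $R=E_mD_x\Phi$. Thus
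\[
\|R\|\le\varrho_m:=\|E_m^{1/2}D_x\Phi\|\le\|D_x\Phi\| .
\]
The first assertion now follows from \eqref{temp}.

The operators $E_m$ decrease with $m$, and so does $\varrho_m$. If $y=A_kz$ with $k\le m$, then $\langle y,E_my\rangle\le|z|^2/m$. By Assumption \ref{A}(4), $E_m^{1/2}\to0$ strongly, almost surely. As $D_x\Phi$ is compact, $\varrho_m\to0$ almost surely for each $(x,\theta)$.

The functions $\e[\varrho_m\wedge1]$ are continuous in $(x,\theta)$. By Dini's theorem, they tend to zero uniformly on compact sets. Since $\|D_x\Phi\|$ is tempered, the same holds for every moment of $\varrho_m$. By H\"older's inequality, the uniformly bounded functions $t_m(x,\theta)=T_mV^p(x)/V(x)^p$ tend to zero uniformly on compact sets. Another application of H\"older's inequality gives
\[
T_m^2V^p(x)\le\|t_m(\Phi,\theta)\|_{L^4}\,\big\|\,\|D_x\Phi\|^pZ\big\|_{L^4}\,\|V(\Phi)^p\|_{L^2}\le C\|t_m(\Phi,\theta)\|_{L^4}V(x)^{\kappa'p}.
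\]
For large $|x|$, the right side is a small multiple of $V(x)^p$, uniformly in $m$, because $\kappa'<1$. For bounded $|x|$, it tends to zero uniformly by \eqref{tight}.
\end{proof}

The second lemma controls the pair phase.

\begin{lemma}\label{wait}
Let $\Lambda_0$ be a pair, and let $\tau$ be the first time the probe is a tangent. For each $\varepsilon$ there are $C,c>0$, independent of $\theta$ and $\Lambda_0$, such that $\e[V(\Lambda_k)^8;\tau>k]\le Ce^{-ck}V(\Lambda_0)^8$.
\end{lemma}

\begin{proof}
Let $(Y_k,Y_k')$ be two independent copies of the chain, started from $(y,y')$ and continued beyond $\tau$. For $k\ge1$,
\[
\prob(\tau\le k)\ge\e\big(1-d(Y_k,Y_k')/\varepsilon\big)^+ .
\]
The right side is continuous in $(y,y',\theta)$. By Assumption \ref{A}(5), at each point it is positive for some $k$. So on every compact set there are $k_0$ and $c_0>0$ with $\prob(\tau\le k_0)\ge c_0$. By \eqref{tight} and the Markov property at time one, the same holds on every bounded set.

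Put $\bar V(y,y')=V(y)^8+V(y')^8$. By \eqref{lyap}, there is $b>0$ such that $\e\bar V(Y_k,Y_k')\le\frac12\bar V(y,y')+b$ for all $k\ge1$. Choose $k_0,c_0$ for the bounded set $\{\bar V\le4b\}$, and let $D=2b/c_0$. Then
\[
\e\big[\bar V(Y_{k_0},Y'_{k_0})+D;\ \tau>k_0\big]\le
\begin{cases}
\frac12\bar V+(1-\frac{c_0}2)D&\text{if }\bar V\le4b,\\[2pt]
\frac34\bar V+D&\text{if }\bar V>4b.
\end{cases}
\]
In both cases the right side is at most $\varrho(\bar V+D)$, for a constant $\varrho<1$. Iterating proves the claim at multiples of $k_0$, and \eqref{lyap} covers the times in between.
\end{proof}

\begin{proof}[Proof of Proposition \ref{probe}]
\emph{Part (i).} Since $\|(I+mA^*A)^{-1}\|\le1$, the quantities $v,R,s$ and all their derivatives are tempered for fixed $m$. Let $Y=\Phi(x,\theta,\xi)$, and let $Y'$ be an independent copy. For $u\in\X$, Gaussian integration by parts gives
\[
\e\langle\nabla\varphi(Y),Avu\rangle=\sum_{i\le m}\e\big[\partial_{\xi_i}(\varphi(Y))\,\langle v_i,u\rangle\big]=\e\big[\varphi(Y)\langle s,u\rangle\big].
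\]
Taking $\varphi=1$ shows that $\e\langle s,u\rangle=0$. As $D_x\Phi=R+Av$, we obtain
\begin{equation}\label{ibp}
\langle\nabla P_\theta\varphi(x),u\rangle=\e\big[\langle\nabla\varphi(Y),Ru\rangle+\big(\varphi(Y)-\varphi(Y')\big)\langle s,u\rangle\big].
\end{equation}
This is the identity $\e\Lambda_1\varphi=\Lambda_0P_\theta\varphi$ for a tangent. For a pair, the identity follows from
\[
\int_0^1\big\langle\nabla\varphi\big(Y'+t(Y-Y')\big),Y-Y'\big\rangle\,dt=\varphi(Y)-\varphi(Y'),
\]
because $U$ is independent of the decision to convert.

In all cases $V(\Lambda_1)\le\max(V(Y),V(Y'))$, by convexity of $V$. Thus \eqref{lyap} gives $\e V(\Lambda_1)^8\le CV(\Lambda_0)^{8\kappa}\le\frac12V(\Lambda_0)^8+C$, and the third bound follows by iteration. The second bound follows from \eqref{temp} for a tangent, and from $|\Lambda_1|\le|\Lambda_0|$ for a pair.

\emph{Part (ii).} Start from a tangent $(y,u)$, and let $\varsigma$ be the first time the probe is a pair. Apply Lemma \ref{damp} with $p=8$ and $Z=1$, and take $m$ so large that $2^{14}\delta_m\le e^{-4}$. Then
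\[
\e\big[\|\Lambda_k\|^8;\varsigma>k\big]\le2^{7k}\|u\|^8\,T_m^kV^8(y)\le Ce^{-2k}\|\Lambda_0\|^8 .
\]
Together with the one-step bound in (i), this gives
\begin{equation}\label{ph1}
\e\sum_{k=0}^{\varsigma}e^k\|\Lambda_k\|^8\le L_m\|\Lambda_0\|^8,
\end{equation}
where $L_m$ does not depend on $\varepsilon$. Now fix any $\varepsilon$ with $4\varepsilon^8L_m\le1$.

Next start from a pair $(y,y',w)$. Lemma \ref{wait} gives $\e\,e^{c\tau/2}\le CV(\Lambda_0)^8$. By Jensen's inequality, there is $\lambda\in(0,\min(1,c/2)]$, depending on $\varepsilon$, such that $\e\,e^{\lambda\tau}\le2V(\Lambda_0)^8$. At the time of conversion we have $\|\Lambda_\tau\|\le|w|\,d(Y,Y')\le\varepsilon|w|$, since $\eta\le1$. Therefore
\begin{equation}\label{ph2}
\e\big[e^{\lambda\tau}\|\Lambda_\tau\|^8\big]\le2\varepsilon^8\|\Lambda_0\|^8,\qquad\e\sum_{k<\tau}e^{\lambda k}\|\Lambda_k\|^8\le C\|\Lambda_0\|^8 .
\end{equation}

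A cycle consists of a tangent phase followed by a pair phase. By \eqref{ph1}, \eqref{ph2} and the strong Markov property, each cycle multiplies the expectation of $e^{\lambda k}\|\Lambda_k\|^8$ by at most $2\varepsilon^8L_m\le\frac12$. The expected sum of this quantity over a cycle is at most a constant times its expectation at the start of the cycle. Summing over the cycles, we obtain
\[
\e\sum_{k\ge0}e^{\lambda k}\|\Lambda_k\|^8\le C\|\Lambda_0\|^8
\]
for either kind of initial probe. This implies \eqref{decay}.
\end{proof}

\section{Poisson Equations}\label{app:poisson}

\begin{proof}[Proof of Lemma \ref{poisson}]
\emph{Decay of the semigroup.} We claim that for each $j\ge1$, uniformly in $\theta$,
\begin{equation}\label{gap}
[P_\theta^k\varphi]_j\le C_je^{-c_jk}[\varphi]_j .
\end{equation}
For $j=1$, start a probe with a stable tuning from an arbitrary tangent. Then $\Lambda_0P_\theta^k\varphi=\e\Lambda_k\varphi$, and the claim follows from \eqref{dual} and \eqref{decay}.

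For $j\ge2$, differentiate \eqref{ibp} a further $j-1$ times in $x$. The only term that contains $D^j\varphi$ is $D^j\varphi(Y)[Ru_1,D_x\Phi\,u_2,\dots,D_x\Phi\,u_j]$. The other terms contain either a lower derivative of $\varphi$ or the difference $\varphi(Y)-\varphi(Y')$, with tempered coefficients. Hence, pointwise,
\[
\|D^jP_\theta\varphi\|\le T_m\|D^j\varphi\|+C[\varphi]_{j-1}V,
\]
where $T_m$ is the operator of Lemma \ref{damp} with $p=1$ and $Z=\|D_x\Phi\|^{j-1}$. Choose $m$, depending on $j$, such that $T_m^kV\le C2^{-k}V$. Iteration gives
\[
\|D^jP_\theta^k\varphi\|\le CV\Big(2^{-k}[\varphi]_j+\sum_{i<k}2^{-i}\,[P_\theta^{k-1-i}\varphi]_{j-1}\Big),
\]
and \eqref{gap} follows by induction on $j$.

\emph{The invariant measure and the Poisson equation.} By \eqref{lyap}, \eqref{tight} and the Krylov--Bogoliubov argument, there is an invariant measure $\pi_\theta$ with $\pi_\theta V\le C$. By \eqref{gap}, $|P_\theta^k\varphi-\pi_\theta\varphi|\le Ce^{-ck}[\varphi]_1V$. Applied to bounded cylindrical functions, this proves uniqueness. Define
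\[
\cS_\theta\varphi=\sum_{k\ge0}\big(P_\theta^k\varphi-P_\theta^k\varphi(0)\big).
\]
Then $[\cS_\theta\varphi]_j\le C_j[\varphi]_j$. The operator $\cS_\theta$ annihilates constants, and $\cS_\theta\varphi(0)=0$. Telescoping gives $(I-P_\theta)\cS_\theta\varphi=\varphi-\pi_\theta\varphi$ and $\cS_\theta(I-P_\theta)\varphi=\varphi-\varphi(0)$. Writing $P_{\theta'}-P_\theta=(I-P_\theta)-(I-P_{\theta'})$, we deduce
\begin{equation}\label{res}
\cS_{\theta'}-\cS_\theta=\cS_{\theta'}(P_{\theta'}-P_\theta)\cS_\theta,\qquad\pi_{\theta'}-\pi_\theta=\pi_{\theta'}(P_{\theta'}-P_\theta)\cS_\theta .
\end{equation}

\emph{Dependence on the parameter.} This is the usual perturbation argument with loss of derivatives \cite{GoL,HMa}. Put $\|\varphi\|_{(j)}=|\varphi(0)|+[\varphi]_j$. Call a family of operators $L$ on $\cC$ \emph{tame} if, for every $j$, there are $j'$ and $C$ such that $\|L\varphi\|_{(j)}\le C\|\varphi\|_{(j')}$ throughout the family. Write $L=O(\delta)$ if $L/\delta$ is tame. We regard $\pi_\theta$ as an operator whose values are constant functions.

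The families $\cS_\theta$ and $\pi_\theta$ are tame. By the chain rule and \eqref{temp}, so are $P_\theta$ and all its derivatives in $\theta$. Each of the latter has a first-order Taylor expansion with remainder $O(|\theta'-\theta|^2)$. The same estimate gives the bound on $P_\theta\varphi-P_{\theta'}\varphi$ stated in the lemma.

By \eqref{res}, the differences $\cS_{\theta'}-\cS_\theta$ and $\pi_{\theta'}-\pi_\theta$ are $O(|\theta'-\theta|)$. Substituting this back into \eqref{res} gives first-order expansions with remainder $O(|\theta'-\theta|^2)$, and with derivatives
\[
\partial_i\cS_\theta=\cS_\theta(\partial_iP_\theta)\cS_\theta,\qquad\partial_i\pi_\theta=\pi_\theta(\partial_iP_\theta)\cS_\theta .
\]
These derivatives are products of families that have such expansions. The product rule therefore gives tame derivatives of every order.

By Assumption \ref{B}, $\theta\mapsto f_\theta$ is smooth with values in $\cC$. Hence $J(\theta)=\pi_\theta f_\theta$ is smooth. So are $\hat f_\theta$, $g_\theta=\nabla_\theta f_\theta+(\nabla_\theta P_\theta)\hat f_\theta$ and $h_\theta$, with bounds uniform on $\Theta$. This gives the stated estimates. Finally, the formula for $\partial_i\pi_\theta$ shows that $\nabla J(\theta)=\pi_\theta g_\theta$, and so $h_\theta-P_\theta h_\theta=g_\theta-\nabla J(\theta)$.
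\end{proof}

\end{document}
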